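\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A Sharp Comparison of Unequal Probability Sampling With and Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every convex loss, the error of a pivotal sample taken in a fixed order is no worse than $e/(e-1)$ times the error of a sample with replacement. We find the exact factor for each sample size, and show that in the worst case no procedure has a smaller one. An adaptive order can have a larger one. When the selection probabilities are small, a two-stage procedure brings the factor close to $1$ for all even convex losses.
\end{abstract}

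Let $n\geq k\geq 1$, and give the elements of $[n]=\{1,\dots,n\}$ weights $w^{1},\dots,w^{n}\in[0,1/k]$ that sum to $1$; put $x:=kw$.\footnote{Superscripts index the population, $v^{A}:=\sum_{i\in A}v^{i}$, the unit vectors are $e_{i}$, and $\one_{S}$ is the indicator vector of $S$.} A \emph{design} is the distribution of a random $k$-element set $S$ with $\P[i\in S]=x^{i}$ for all $i$; its \emph{error} is $\one_{S}-x$. The error of $m$ draws \emph{with replacement} is
\[
G_{m}:=\sum_{t=1}^{m}(e_{J_{t}}-w),\qquad J_{1},\dots,J_{m}\text{ i.i.d. with distribution }w.
\]
Write $U\preceq V$ if $\E[\varphi(U)]\leq\E[\varphi(V)]$ for every convex $\varphi:\mathbb{R}^{n}\to\mathbb{R}$.

Foster and Hart [2024] showed that under the pivotal method of Deville and Till\'{e} [1998] the error $|S\cap A|-x^{A}$ on any one set $A$ has tails much like those of $G_{k}^{A}$. For equal weights a great deal more is true. The proof of Theorem 4 in Hoeffding [1963] shows that a uniformly chosen $S$ satisfies $\one_{S}-x\preceq G_{k}$. Every bound on a convex function of the error (a maximum over many sets, say, or the norm of a sum of vectors) thus carries over from sampling with replacement.

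What is the price of unequal weights? That is, what is the least $c$ for which one can guarantee
\begin{equation}
\one_{S}-x\preceq c\,G_{k}, \label{eq:price}
\end{equation}
and which procedures attain it? We will see that the answer is
\[
c_{k}:=\frac{1}{1-(1-1/k)^{k}}<\frac{e}{e-1}\approx 1.582.
\]
No smaller factor is possible (Theorem \ref{th:optimal}). The ``in order'' procedure $\mathfrak{X}^{\ast}$ of Foster and Hart attains $c_{k}$ for all weights (Theorem \ref{th:tournament}), while their general procedure $\mathfrak{X}$ need not (Theorem \ref{th:adaptive}). For even losses, oversampling and then thinning reduces the factor to $1+O(\max_{i}x^{i})$ (Theorem \ref{th:two}).

The earlier results that we know of treat particular losses. Variances are no larger than with replacement, by Gabler [1981] for Sampford's design and by Chauvet and Ruiz-Gazen [2017] for the pivotal method. The latter, in a fixed order, is strongly Rayleigh (Br\"{a}nd\'{e}n and Jonasson [2012]), which gives tail bounds for Lipschitz functions (Pemantle and Peres [2014]) and for sums of matrices (Kaufman, Kyng, and Sold\`{a} [2022], Adamczak and Kavvadias [2025]; see also Harvey and Olver [2014]). Ben-Hamou, Peres, and Salez [2018] extend Hoeffding's theorem to successive weighted draws; there the selection probabilities are not prescribed, and the losses are increasing convex functions of a real sum whose terms are ordered like the weights. Ercan [2026] constructs roundings that are dominated for all convex losses by a Gaussian vector.

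\section{Reversible Designs}

Write $S-i+j$ for the set obtained from $S$ by exchanging $i\in S$ for $j\notin S$. Call a distribution $\mu$ on the $k$-element sets $x$-\emph{reversible} if there are \emph{flows} $q(S,S')=q(S',S)\geq 0$, vanishing unless $S$ and $S'$ differ by one exchange, such that
\begin{equation}
\sum_{S'}q(S,S')\,(\one_{S'}-\one_{S})=\mu(S)\,(x-\one_{S}) \label{eq:rev}
\end{equation}
for every $k$-element set $S$. Summing over $S$ shows that $\mu$ is then a design. In coordinates, (\ref{eq:rev}) reads
\begin{equation}
\begin{aligned}
\sum_{j\notin S}q(S,S-i+j)&=\mu(S)(1-x^{i})&&\text{for }i\in S,\\
\sum_{i\in S}q(S,S-i+j)&=\mu(S)\,x^{j}&&\text{for }j\notin S.
\end{aligned}
\label{eq:coord}
\end{equation}
In particular, no flow touches a set of probability $0$.

The flows define a Markov chain. At a set $S$ with $\mu(S)>0$, choose a \emph{departing} element $I$ and an \emph{arriving} element $J$ with the probabilities
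\[
p_{S}(i,j):=\frac{q(S,S-i+j)}{k\mu(S)}\quad(i\in S,\ j\notin S),\qquad p_{S}(i,i):=\frac{x^{i}}{k}\quad(i\in S),
\]
and move to $(S\setminus\{I\})\cup\{J\}$. By (\ref{eq:coord}) these probabilities sum to $1$, the element $I$ is uniform on $S$, and $J$ has distribution $w$. Start from $S_{0}$ with distribution $\mu$, and let step $t$ lead from $S_{t-1}$ to $S_{t}$, with departure $I_{t}$ and arrival $J_{t}$.

\medskip
\textbf{Observation.} \emph{The arrivals $J_{1},\dots,J_{m}$ are i.i.d. with distribution $w$, and so are the departures $I_{1},\dots,I_{m}$.}
\medskip

Indeed, each $J_{t}$ has distribution $w$ given the past. Since $q$ is symmetric, $\mu(S)p_{S}(i,j)=\mu(S')p_{S'}(j,i)$ whenever $(i,j)$ leads from $S$ to $S'$. Therefore $(S_{0},I_{1},J_{1},S_{1},\dots,I_{m},J_{m},S_{m})$ has the same distribution as $(S_{m},J_{m},I_{m},\dots,S_{1},J_{1},I_{1},S_{0})$, and the claim for the departures follows.\footnote{This is the time-reversal proof of Burke's theorem on departures from a queue; see Kelly [1979]. Condition (\ref{eq:rev}) makes $(S_{0},S_{1})$ an exchangeable pair with linear regression, as in Stein [1986].}

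Put
\[
\beta(k,m):=1-(1-1/k)^{m},
\]
so that $c_{k}=1/\beta(k,k)$.

\begin{theorem}\label{th:main}
Every $x$-reversible design satisfies
\begin{equation}
\beta(k,m)\,(\one_{S}-x)\preceq G_{m} \label{eq:main}
\end{equation}
for every $m\geq 1$. In particular, it satisfies (\ref{eq:price}) with $c=c_{k}$.
\end{theorem}

\begin{proof}
Given the past, $\E[e_{I_{t}}]=\one_{S_{t-1}}/k$ and $\E[e_{J_{t}}]=x/k$. Since $\one_{S_{t}}=\one_{S_{t-1}}-e_{I_{t}}+e_{J_{t}}$, induction gives
\[
\E[\one_{S_{t}}-x\mid S_{0}]=(1-1/k)^{t}\,(\one_{S_{0}}-x).
\]
Let $G:=\sum_{t=1}^{m}(e_{I_{t}}-w)$. By the Observation, $G$ is distributed as $G_{m}$, and
\[
\E[G\mid S_{0}]=\frac{1}{k}\sum_{t=1}^{m}\E[\one_{S_{t-1}}-x\mid S_{0}]=\beta(k,m)\,(\one_{S_{0}}-x).
\]
Jensen's inequality yields (\ref{eq:main}).
\end{proof}

\begin{theorem}\label{th:optimal}
For every $k,m\geq 1$ and $b>\beta(k,m)$ there are weights for which no design satisfies $b\,(\one_{S}-x)\preceq G_{m}$.
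\end{theorem}

\begin{proof}
Take $k-1$ elements with $x^{i}=1$, and a set $A$ of $L$ elements with $x^{i}=1/L$. Let $\varphi(v):=\max_{i\in A}|v^{i}|$. Under any design $S$ contains an element of $A$, and so $\varphi(\one_{S}-x)\geq 1-1/L$.

Let $N^{i}$ be the number of times that $i$ appears in the $m$ draws. Then $\max_{i\in A}N^{i}$ is at most the indicator that some draw falls in $A$, plus $\sum_{i\in A}\binom{N^{i}}{2}$. Hence
\[
\E[\varphi(G_{m})]\leq\beta(k,m)+\binom{m}{2}\frac{1}{k^{2}L}+\frac{m}{kL},
\]
which is less than $b(1-1/L)$ for large $L$.\footnote{The quantity $1-(1-1/k)^{k}$ enters in the same way, as the probability of hitting a set, in contention resolution; see Chekuri, Vondr\'{a}k, and Zenklusen [2014].}
\end{proof}

\section{``In Order'' Procedures}

We recall the pivotal step, which we call a \emph{match}. An element is \emph{undecided} if its current weight, which is initially $x^{i}$, lies strictly between $0$ and $1$. In a match between two undecided elements of total weight $u$, one of them gets $\min\{1,u\}$ and the other gets the rest; the probabilities are those that preserve the expected weights. Procedure $\mathfrak{X}$ plays matches, in any order, until no element is undecided, and selects the elements of weight $1$. In this section the order is fixed in advance by a tree, as in Srinivasan [2001].

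\begin{quotation}
\noindent\textbf{Procedure $\mathfrak{T}$.} Fix a rooted binary tree with leaves $[n]$. Each undecided leaf is sent to its parent. A node that receives two elements has them play a match, and sends up the one that is still undecided, if any. A node that receives only one element sends it up.
\end{quotation}

The total weight is an integer, and so nothing is left undecided at the root. Procedure $\mathfrak{X}^{\ast}$, which always matches the first two undecided elements, corresponds to the tree that joins $1$ and $2$, then joins $3$ to them, and so on.

\begin{theorem}\label{th:tournament}
The procedures $\mathfrak{T}$, and in particular $\mathfrak{X}^{\ast}$, generate $x$-reversible designs. They therefore satisfy (\ref{eq:main}) for every $m$, and $\one_{S}-x\preceq c_{k}G_{k}$.
\end{theorem}

\begin{proof}
We use induction on the number of undecided elements. If there are none, take $q=0$. Otherwise there are at least two; take a lowest node with at least two undecided leaves below it. There are exactly two such leaves, say $i$ and $j$. They meet at this node, and we may play their match first.

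Let $y$ agree with $x$ outside $\{i,j\}$, with
\[
y^{i}:=\min\{1,x^{i}+x^{j}\},\qquad y^{j}:=x^{i}+x^{j}-y^{i}.
\]
Let $\tau$ be the transposition of $i$ and $j$, acting on sets and on vectors. The match leads to $y$ with some probability $a$, and to $\tau y$ otherwise, where $x=ay+(1-a)\tau y$. Thus
\begin{equation}
y-x=(1-a)(y^{i}-y^{j})(e_{i}-e_{j}),\qquad \tau y-x=-a(y^{i}-y^{j})(e_{i}-e_{j}). \label{eq:y}
\end{equation}

Let $\nu$ be the design generated from $y$ by the same tree. By the induction hypothesis $\nu$ is $y$-reversible, with flows $r$, say. Starting from $\tau y$ instead of $y$ only interchanges the names $i$ and $j$, because the rest of the tree sees nothing of them but the element, if any, that our node sends up. The design generated from $x$ is therefore
\[
\mu(S)=a\,\nu(S)+(1-a)\,\nu(\tau S).
\]
Consider the symmetric flows $q_{0}(S,S'):=a\,r(S,S')+(1-a)\,r(\tau S,\tau S')$, and put $\lambda:=a(1-a)(y^{i}-y^{j})\geq 0$. By (\ref{eq:rev}) for $\nu$, and then (\ref{eq:y}),
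\begin{align}
\sum_{S'}q_{0}(S,S')(\one_{S'}-\one_{S})
&=a\,\nu(S)(y-\one_{S})+(1-a)\,\nu(\tau S)(\tau y-\one_{S})\notag\\
&=\mu(S)(x-\one_{S})+\lambda\,[\nu(S)-\nu(\tau S)]\,(e_{i}-e_{j}). \label{eq:defect}
\end{align}

It remains to cancel the last term, which vanishes when $\tau S=S$. The other sets come in pairs $\{S,\tau S\}$ with $i\in S$ and $j\notin S$. For such a pair $\nu(\tau S)=0$, because $y^{i}=1$ or $y^{j}=0$. The last term of (\ref{eq:defect}) is thus $\lambda\nu(S)(e_{i}-e_{j})$ at $S$, and its negative at $\tau S$. Add $\lambda\nu(S)$ to the flow between $S$ and $\tau S$. Since $\one_{\tau S}-\one_{S}=e_{j}-e_{i}$, this cancels both terms. Doing so for every pair gives (\ref{eq:rev}).
\end{proof}

\bigskip
\noindent\textbf{Remarks.} \emph{(a)} Condition (\ref{eq:rev}) is linear in $(\mu,q)$, and so the tree may also be chosen at random before any match is played.

\emph{(b)} Procedure $\mathfrak{X}^{\ast}$ needs the full factor $c_{k}$ even for small and equal weights. If $n=kL$ and $x^{i}=1/L$ for all $i$, it selects exactly one of the first $L$ elements, and the proof of Theorem \ref{th:optimal} applies with these as $A$.

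\emph{(c)} The design of Sampford [1967] is also reversible. For $0<x^{i}<1$ and $\theta^{i}:=x^{i}/(1-x^{i})$, it is
\[
\mu(S)=\kappa\prod_{\ell\in S}\theta^{\ell}\sum_{\ell\in S}(1-x^{\ell}),
\]
with $\kappa$ a normalizing constant. The flows $q(S,S-i+j):=\kappa\,x^{i}x^{j}\prod_{\ell\in S\setminus\{i\}}\theta^{\ell}$ are symmetric, and they satisfy (\ref{eq:coord}) because $\sum_{j\notin S}x^{j}=\sum_{\ell\in S}(1-x^{\ell})$.

\emph{(d)} The factor $c_{k}$ remains attainable if $S$ is required to be a basis of a matroid of rank $k$, for any $x$ in the convex hull of the bases. Here the weights needed for (\ref{eq:rev}) are known in convex geometry: $\mu$ is given by the Wachspress coordinates of $x$, and $q$ by the matrix of Izmestiev [2010]; see Section 3 of Winter [2023].

For completeness, let $Q$ be the smallest face of the hull that contains $x$ (if $Q$ is a point there is nothing to prove), and let $\Lambda$ be the linear space parallel to $Q$. For $z\in\Lambda$ let $V(z)$ be the maximum of $z\cdot(\one_{S}-x)$ over the vertices $S$ of $Q$, and let $C_{S}\subseteq\Lambda$ be the cone where $S$ attains it. Since $x$ is in the relative interior of $Q$, the function $e^{-V}$ decays exponentially. The facets of $C_{S}$ are the sets $C_{S}\cap C_{S'}$ with $S'$ adjacent to $S$. Adjacent bases differ by one exchange (Gelfand, Goresky, MacPherson, and Serganova [1987]), and so the outer unit normals are $(\one_{S'}-\one_{S})/\sqrt{2}$. On $C_{S}$ we have $\nabla e^{-V}=(x-\one_{S})e^{-V}$. The divergence theorem then gives (\ref{eq:rev}) for
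\[
\mu(S):=\kappa\int_{C_{S}}e^{-V},\qquad q(S,S'):=\frac{\kappa}{\sqrt{2}}\int_{C_{S}\cap C_{S'}}e^{-V},
\]
where $S,S'$ are adjacent, the second integral is with respect to surface measure, and $\kappa$ normalizes $\mu$.

\section{General Procedures $\mathfrak{X}$}

In a general procedure $\mathfrak{X}$ the pairing may depend on the names of the previous winners. One such decision is enough to lose the factor $c_{2}=4/3$.

\begin{theorem}\label{th:adaptive}
For $k=2$ there are weights and a procedure $\mathfrak{X}$ that does not satisfy $\one_{S}-x\preceq c_{2}G_{2}$.
\end{theorem}

\begin{proof}
Take five groups $A,B,C,D,E$, each made up of $L$ elements of equal weight, with
\[
x^{A}=x^{B}=\tfrac{2}{5},\qquad x^{C}=x^{D}=\tfrac{1}{5},\qquad x^{E}=\tfrac{4}{5}.
\]
First play within each group until one element holds all its weight. Then $A$ plays $B$. If $A$ wins, $A$ plays $C$ and $D$ plays $E$; if $B$ wins, $B$ plays $D$ and $C$ plays $E$. The \emph{type} of $S$, i.e., the pair of groups to which its elements belong, is distributed as follows:
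\[
\begin{array}{c|ccccccc}
\text{type} & AE & BE & AD & BC & CD & CE & DE\\ \hline
25\times\text{probability} & 8 & 8 & 2 & 2 & 1 & 2 & 2
\end{array}
\]
Call the first five types \emph{tight}: each such type $gh$ has probability exactly $x^{g}x^{h}$.

Suppose that the comparison holds for infinitely many $L$. By Strassen's theorem (see the Appendix), $S$ can be coupled with two draws with replacement so that their vector of counts $N$ satisfies
\[
\E[N\mid S]=\tfrac{3}{4}\one_{S}+\tfrac{1}{4}x.
\]
Call a draw a \emph{hit} if it belongs to $S$, and a \emph{miss} otherwise. Record the type of $S$ and, for each draw, its group and whether it is a hit. This record takes finitely many values, and so its distribution converges along a subsequence of $L$. The probability that the two draws coincide tends to $0$, as do the individual weights $x^{i}$. Therefore, in the limit:
\begin{itemize}
\item the groups of the two draws are independent, and each equals $g$ with probability $x^{g}/2$;
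\item given the type of $S$, each of its two groups has one hit with probability $3/4$, and none otherwise;
\item given the type of $S$, the expected number of misses in any group $g$ is $x^{g}/4$.
\end{itemize}

Let $gh$ be tight. Given that $S$ has this type, there are two hits with probability at least $1/2$. This event has total probability at least $x^{g}x^{h}/2$, which is the entire probability that the draws have type $gh$. So equality holds, and we obtain two facts.

\textbf{(i)} If the draws have a tight type, then both are hits.

\textbf{(ii)} Given that $S$ has a tight type, each of its two groups has the only hit with probability $1/4$, and there are never two misses.

Suppose that $S$ has type $AE$. By (i), a miss in $A$ or in $B$ cannot accompany a hit in $E$, and so by (ii) it accompanies a hit in $A$. Suppose next that $S$ has type $AD$. By (i) and (ii), the misses in $D$ and in $E$ accompany a hit in $D$. They have total probability $(x^{D}+x^{E})/4=1/4$, and so they exhaust the event that the only hit is in $D$. Again a miss in $A$ or in $B$ accompanies a hit in $A$. These two types make up the event that $S$ meets $A$, whose probability is $x^{A}$; hence
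\begin{align*}
\P[S\text{ meets }A,\text{ and the draws have type }AA]&\geq x^{A}x^{A}/4,\\
\P[S\text{ meets }A,\text{ and the draws have type }AB]&\geq x^{A}x^{B}/4.
\end{align*}
Interchanging $A$ with $B$ and $C$ with $D$, the second inequality holds also with ``$S$ meets $B$.'' Now $S$ never meets both $A$ and $B$, and the draws have the types $AA$ and $AB$ with total probabilities $x^{A}x^{A}/4$ and $x^{A}x^{B}/2$. Thus neither of these can occur when $S$ has type $DE$.

By (i), draws of type $AD$ or $AE$ cannot occur then either. So, given that $S$ has type $DE$, every miss in $A$ is accompanied by a miss in $C$. This gives $x^{A}/4\leq x^{C}/4$, a contradiction.
\end{proof}

\bigskip
We do not know the best factor for the whole class $\mathfrak{X}$.

\section{Two-Stage Procedures}

The weights in Theorem \ref{th:optimal} leave no room for taking a larger sample. When there is room, one can do much better than $c_{k}$, although by Remark (b) not with $\mathfrak{X}^{\ast}$ alone. Let $K\geq k$ be an integer such that $w^{i}\leq 1/K$ for all $i$.

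\begin{quotation}
\noindent\textbf{Procedure $\mathfrak{T}_{K}$.} Run a procedure $\mathfrak{T}$ from $Kw$, to get a sample $R$ of size $K$. Let $S$ be a uniformly chosen $k$-element subset of $R$.
\end{quotation}

Put
\[
b:=\frac{K}{k}\left(1-\Bigl(1-\frac{1}{K}\Bigr)^{k}\right),\qquad \gamma:=1-\Bigl(1-\frac{1}{K}\Bigr)^{k-1},\qquad c_{k,K}:=\frac{1+\gamma}{b}.
\]
With $\varepsilon:=k/K$ we have $b\geq 1-\varepsilon/2$ and $\gamma\leq\varepsilon$, and so
\[
c_{k,K}\leq\frac{1+\varepsilon}{1-\varepsilon/2}.
\]
The largest admissible $K$ gives $\varepsilon\leq 2\max_{i}x^{i}$.

\begin{theorem}\label{th:two}
The procedures $\mathfrak{T}_{K}$ satisfy $\P[i\in S]=x^{i}$ for all $i$, and
\begin{equation}
\E\left[\varphi\left(\frac{\one_{S}-x}{c_{k,K}}\right)\right]\leq\frac{1}{1+\gamma}\,\E[\varphi(G_{k})]+\frac{\gamma}{1+\gamma}\,\E[\varphi(-G_{k})] \label{eq:two}
\end{equation}
for every convex $\varphi$. In particular, $\E[\varphi(\one_{S}-x)]\leq\E[\varphi(c_{k,K}G_{k})]$ for every even convex $\varphi$.
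\end{theorem}

\begin{proof}
First, $\P[i\in S]=(k/K)Kw^{i}=x^{i}$. The case $k=1$ is trivial, so let $k\geq 2$.

By Theorem \ref{th:tournament} the distribution of $R$ is $Kw$-reversible. Run its chain for $k$ steps, starting from $R$. Think of the current set as occupying $K$ \emph{slots}, named after the elements of $R$ that are in them at the start; each arrival takes the slot of the departure. Since the departure is uniform on the current set, we may generate the chain as follows. Given $R$, the slots $\xi_{1},\dots,\xi_{k}$ are i.i.d. and uniform. The departure $I_{t}$ is the occupant of slot $\xi_{t}$. The arrival $J_{t}$ is drawn, by a fresh randomization, from its conditional distribution given $I_{t}$ and the current set.

Let $H_{t}:=\{\xi_{1},\dots,\xi_{t}\}\subseteq R$, and complete $H_{k}$ to a $k$-element set $S$ by adding uniformly chosen elements of $R\setminus H_{k}$. Given $R$, the distribution of $(\xi_{1},\dots,\xi_{k},S)$ is invariant under permutations of $R$. Hence $S$ is a uniform $k$-element subset of $R$, as the procedure requires. Moreover, given $R$ it is independent of $|H_{k}|$, and given $R$ and $S$ all its elements are equally likely to lie in $H_{k}$. Since $\E[|H_{k}|\mid R]=kb$, we get
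\begin{equation}
\E\bigl[\one_{H_{k}}-|H_{k}|\,w\bigm|S\bigr]=b\,(\one_{S}-x). \label{eq:first}
\end{equation}

Let $Z_{s}$ be the indicator that slot $\xi_{s}$ is visited again at one of the steps $s+1,\dots,k$. Each departure is either the original occupant of its slot or the arrival from the previous visit to that slot. Therefore
\begin{equation}
G:=\sum_{t=1}^{k}(e_{I_{t}}-w)=\bigl(\one_{H_{k}}-|H_{k}|\,w\bigr)+\sum_{s=1}^{k}Z_{s}\,(e_{J_{s}}-w). \label{eq:split}
\end{equation}
Let $\mathcal{F}_{s}$ be the history through step $s$, including $R$ and $J_{s}$. Given $\mathcal{F}_{s}$, we have $Z_{s}=1$ with probability
\[
\gamma_{s}:=1-(1-1/K)^{k-s}\leq\gamma.
\]
Permutations of $R\setminus H_{s}$ preserve the conditional distribution of the later slots and $S$, and they do not change $Z_{s}$. So, given $\mathcal{F}_{s}$ and $Z_{s}$, the set $S$ is uniform among the $k$-element subsets of $R$ that contain $H_{s}$. This distribution does not depend on $Z_{s}$, and thus $\E[Z_{s}\mid\mathcal{F}_{s},S]=\gamma_{s}$. Taking conditional expectations in (\ref{eq:split}) and using (\ref{eq:first}) gives
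\begin{equation}
b\,(\one_{S}-x)=\E[G-\gamma G'\mid S],\qquad\text{where }G':=\sum_{s=1}^{k}\frac{\gamma_{s}}{\gamma}\,(e_{J_{s}}-w). \label{eq:identity}
\end{equation}

By the Observation, $G$ is distributed as $G_{k}$, and the $J_{s}$ are i.i.d. with distribution $w$. The coefficients in $G'$ are constants in $[0,1]$, and so $G'\preceq G_{k}$ by (\ref{eq:contraction}) in the Appendix. Divide (\ref{eq:identity}) by $1+\gamma$. Jensen's inequality and convexity bound the left-hand side of (\ref{eq:two}) by
\[
\frac{1}{1+\gamma}\,\E[\varphi(G)]+\frac{\gamma}{1+\gamma}\,\E[\varphi(-G')],
\]
and (\ref{eq:two}) follows.
\end{proof}

\bigskip
We leave open whether some other procedure achieves a factor of $1+O(\max_{i}x^{i})$ for all convex losses, even or not.

\section{Using the Comparison}

Below, $c=c_{k}$ for the procedures $\mathfrak{T}$, and $c=c_{k,K}$ for the procedures $\mathfrak{T}_{K}$. All the losses that we use are even.

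\bigskip
\textbf{Many sets at once.} For a family $\mathcal{A}$ of subsets of $[n]$ let $\|v\|:=\max_{A\in\mathcal{A}}|v^{A}|$, and put
\[
M:=\E[\|G_{k}\|],\qquad \sigma^{2}:=\max_{A\in\mathcal{A}}w^{A}(1-w^{A}).
\]
The loss $\|v\|$ gives $\E[\|\one_{S}-x\|]\leq cM$. The losses $\exp(\lambda\|v\|)$, together with Bousquet's inequality (\ref{eq:bousquet}), give
\[
\P\Bigl[\max_{A\in\mathcal{A}}\bigl||S\cap A|-x^{A}\bigr|\geq c\,(M+t)\Bigr]\leq\exp\left(-\frac{t^{2}/2}{k\sigma^{2}+2M+t/3}\right)
\]
for $t>0$. The family enters only through its behavior under sampling with replacement, and no union bound is taken.

More generally, for vectors $a_{1},\dots,a_{n}$ in any normed space, every $L^{p}$ norm ($p\geq 1$) of the error $\sum_{i\in S}a_{i}-\sum_{i}x^{i}a_{i}$ is at most $c$ times its value with replacement.

\bigskip
\textbf{Distribution functions.} Let $\mathcal{A}$ consist of the initial segments of some ordering of the population, which need not be related to the tree. Then, for every $\delta>0$,
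\begin{equation}
\P\Bigl[\max_{A\in\mathcal{A}}\Bigl|\frac{1}{k}|S\cap A|-w^{A}\Bigr|\geq\delta\Bigr]\leq 2e\cdot\exp\left(-\frac{2}{c^{2}}\,\delta^{2}k\right). \label{eq:dkw}
\end{equation}
The passage from convex losses to tails is standard (cf. Panchenko [2003]). Put $t:=k\delta/c$ and $\lambda:=4t/k$. Since $u^{2}\geq t^{2}+2t(u-t)$, Massart's inequality (\ref{eq:massart}) gives
\[
\P[\|G_{k}\|>u]\leq 2e^{-2t^{2}/k}\,e^{-\lambda(u-t)}
\]
for $u\geq 0$; this holds for $u<0$ too, as the right-hand side then exceeds $1$. The loss $\varphi(v):=\max\{0,\,1+\lambda(\|v\|-t)\}$ is at least $1$ when $\|v\|\geq t$. Integrating the last bound over $u\geq t-1/\lambda$ gives $\E[\varphi(G_{k})]\leq 2e\cdot e^{-2t^{2}/k}$, and hence (\ref{eq:dkw}).

For instance, with $k=100$ the constants are:
\[
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $\mathfrak{X}^{\ast}$ & $\mathfrak{T}_{500}$ & $\mathfrak{T}_{1000}$ & $\mathfrak{T}_{10000}$\\ \hline\hline
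Factor $c$ (rounded up) & $1.578$ & $1.301$ & $1.150$ & $1.015$\\ \hline
Exponent $2/c^{2}$ (rounded down) & $0.80$ & $1.18$ & $1.51$ & $1.94$\\ \hline
\end{tabular}
\]
With replacement the exponent is $2$. For a single set under $\mathfrak{X}^{\ast}$, the exponent $8/9$ of Foster and Hart [2024] is better than $0.80$; the gain in (\ref{eq:dkw}) is that it covers all the initial segments together.

\appendix
\section{Appendix. Standard Inequalities}

\begin{itemize}
\item \emph{Strassen's theorem.} For random vectors with finitely many values, $U\preceq V$ if and only if they can be coupled so that $\E[V\mid U]=U$. See Strassen [1965].

\item \emph{Contraction.} If $Y_{1},\dots,Y_{k}$ are independent random vectors with mean $0$, and $\alpha_{1},\dots,\alpha_{k}\in[0,1]$ are constants, then
\begin{equation}
\sum_{s}\alpha_{s}Y_{s}\preceq\sum_{s}Y_{s}. \label{eq:contraction}
\end{equation}
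Indeed, $\E[\varphi(\sum_{s}\alpha_{s}Y_{s})]$ is convex in $\alpha$, and for $\alpha\in\{0,1\}^{k}$ the left-hand side is a conditional expectation of the right-hand side.

\item \emph{Bousquet's inequality.} Let $J_{1},\dots,J_{k}$ be i.i.d., and let $W:=\max_{f}\sum_{t}f(J_{t})$, where $f$ ranges over finitely many functions with $|f|\leq 1$, mean $0$, and variance at most $\sigma^{2}$. Put $v:=k\sigma^{2}+2\E[W]$. Then
\begin{equation}
\ln\E\bigl[\exp(\lambda(W-\E[W]))\bigr]\leq v\,(e^{\lambda}-1-\lambda) \label{eq:bousquet}
\end{equation}
for every $\lambda\geq 0$; see Bousquet [2002]. By Markov's inequality, such a bound yields the tail bound $\exp(-(t^{2}/2)/(v+t/3))$.

\item \emph{Massart's inequality.} If $\mathcal{A}$ is the family of initial segments of an ordering of $[n]$, then
\begin{equation}
\P\Bigl[\max_{A\in\mathcal{A}}|G_{k}^{A}|>u\Bigr]\leq 2\exp(-2u^{2}/k) \label{eq:massart}
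\end{equation}
for every $u\geq 0$. See Massart [1990].
\end{itemize}

\section*{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
\item Adamczak, R. and I. Kavvadias [2025], ``Matrix Concentration Inequalities for Dependent Binary Random Variables,'' arXiv:2504.08138.
\item Ben-Hamou, A., Y. Peres, and J. Salez [2018], ``Weighted Sampling Without Replacement,'' \emph{Brazilian Journal of Probability and Statistics} 32, 657--669.
\item Bousquet, O. [2002], ``A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes,'' \emph{Comptes Rendus Math\'{e}matique} 334, 495--500.
\item Br\"{a}nd\'{e}n, P. and J. Jonasson [2012], ``Negative Dependence in Sampling,'' \emph{Scandinavian Journal of Statistics} 39, 830--838.
\item Chauvet, G. and A. Ruiz-Gazen [2017], ``A Comparison of Pivotal Sampling and Unequal Probability Sampling with Replacement,'' \emph{Statistics and Probability Letters} 121, 1--5.
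\item Chekuri, C., J. Vondr\'{a}k, and R. Zenklusen [2014], ``Submodular Function Maximization via the Multilinear Relaxation and Contention Resolution Schemes,'' \emph{SIAM Journal on Computing} 43, 1831--1879.
\item Deville, J.-C. and Y. Till\'{e} [1998], ``Unequal Probability Sampling Without Replacement Through a Splitting Method,'' \emph{Biometrika} 85, 89--101.
\item Ercan, E. [2026], ``Vector Balancing in Convex Order,'' arXiv:2609.38228.
\item Foster, D. P. and S. Hart [2024], ``Large Deviations Inequalities for Unequal Probability Sampling Without Replacement,'' arXiv:2411.03955.
\item Gabler, S. [1981], ``A Comparison of Sampford's Sampling Procedure Versus Unequal Probability Sampling with Replacement,'' \emph{Biometrika} 68, 725--727.
\item Gelfand, I. M., R. M. Goresky, R. D. MacPherson, and V. V. Serganova [1987], ``Combinatorial Geometries, Convex Polyhedra, and Schubert Cells,'' \emph{Advances in Mathematics} 63, 301--316.
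\item Harvey, N. J. A. and N. Olver [2014], ``Pipage Rounding, Pessimistic Estimators and Matrix Concentration,'' \emph{Proceedings of SODA 2014}.
\item Hoeffding, W. [1963], ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association} 58, 13--30.
\item Izmestiev, I. [2010], ``The Colin de Verdi\`{e}re Number and Graphs of Polytopes,'' \emph{Israel Journal of Mathematics} 178, 427--444.
\item Kaufman, T., R. Kyng, and F. Sold\`{a} [2022], ``Scalar and Matrix Chernoff Bounds from $\ell_{\infty}$-Independence,'' \emph{Proceedings of SODA 2022}.
\item Kelly, F. P. [1979], \emph{Reversibility and Stochastic Networks}, Wiley.
\item Massart, P. [1990], ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality,'' \emph{Annals of Probability} 18, 1269--1283.
\item Panchenko, D. [2003], ``Symmetrization Approach to Concentration Inequalities for Empirical Processes,'' \emph{Annals of Probability} 31, 2068--2081.
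\item Pemantle, R. and Y. Peres [2014], ``Concentration of Lipschitz Functionals of Determinantal and Other Strong Rayleigh Measures,'' \emph{Combinatorics, Probability and Computing} 23, 140--160.
\item Sampford, M. R. [1967], ``On Sampling Without Replacement with Unequal Probabilities of Selection,'' \emph{Biometrika} 54, 499--513.
\item Srinivasan, A. [2001], ``Distributions on Level-Sets with Applications to Approximation Algorithms,'' \emph{Proceedings of FOCS 2001}.
\item Stein, C. [1986], \emph{Approximate Computation of Expectations}, Institute of Mathematical Statistics.
\item Strassen, V. [1965], ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Winter, M. [2023], ``Rigidity, Tensegrity and Reconstruction of Polytopes Under Metric Constraints,'' arXiv:2302.14194.
\end{list}

\end{document}
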